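# Learning Constraint Networks Deterministically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a set of predicates over $n$ variables, and let $d$ be the VC dimension of their conjunctions. In constraint acquisition, a learner identifies an unknown conjunction by asking whether partial assignments violate it. The known lower bound is $d$ queries. The known upper bound is governed by the chain length, which can be much larger.

We determine, up to polylogarithmic factors, the worst-case deterministic query complexity in terms of $d$, for sets of bounded arity with one predicate per scope. It is $d\cdot\min(d,\log|X|)$, where $X$ is the set of assignments. In particular, some sets of ternary predicates require $\Omega(d^2)$ queries, although a randomized learner needs only $O(d\log^3d)$. For boolean variables and polylogarithmic arity, $\tilde O(nd)$ queries suffice and $n^{1-\varepsilon}d$ can be necessary.

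## 1 Introduction

Constraint solvers are used in scheduling, timetabling and configuration, but writing a constraint model takes expertise. Constraint acquisition obtains the model by questioning the user. With complete assignments alone, this can take exponentially many questions (Bessiere et al., 2017). Bessiere et al. (2013, 2023) therefore introduced *partial queries*, in which the user sees only some of the variables and says whether a constraint among them is violated.

Bessiere, Carbonnel and Katsirelos (2020) began the classification of how many partial queries are needed. Their lower bound is the VC dimension $d$, also called the *non-redundancy*. Their upper bound is $O(\mathrm{CL}\cdot\log n)$, where the *chain length* $\mathrm{CL}$ is the height of the implication order on conjunctions. The two parameters can differ, even for a fixed relation (Brakensiek, Guruswami and Putterman, 2026). This leaves open whether the VC dimension determines the number of queries up to logarithmic factors.

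We answer this question for deterministic learners in the model of Bessiere et al. (2013, 2023), where the set $\mathcal F$ of candidate constraints and the domains are part of the input. The answer is negative, and we find the worst-case gap. Write $\mathrm{OPT}(\mathcal F)$ for the deterministic query complexity. For sets with one predicate per scope, we prove the following.

1. For bounded arity, $\mathrm{OPT}(\mathcal F)=O\big(d\log n\cdot\min(d\log n,\log|X|)\big)$ (Theorems 4 and 5).
2. This is tight up to logarithmic factors at arity three. In particular, $\mathrm{OPT}(\mathcal F)=\Omega(d^2)$ is possible with $n=\mathrm{poly}(d)$ (Theorem 9). The same sets can be learned with $O(d\log^3 d)$ expected queries by a randomized learner that never errs (Theorem 10).
3. Large domains are not needed for a polynomial gap. For every $\varepsilon>0$, there are sets of polylogarithmic arity over $n$ boolean variables with $\mathrm{OPT}(\mathcal F)\ge n^{1-\varepsilon}d$ (Theorem 14). The factor cannot exceed $\tilde O(n)$.

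Our approach has parallels with the method of Bshouty, Drachsler-Cohen, Vechev and Yahav (2017). They learn by moving through the Hasse diagram of the class and querying witnesses that separate a candidate from its neighbors. Their lower bound comes from one node with many neighbors, no two of which share a witness. We place many nodes of this kind along a single path, so that their query costs add up while their contributions to the VC dimension do not. For the upper bounds, we query witnesses of a central candidate instead of starting from an end of the diagram.

Our lower bounds need either the domain or the arity to grow. We do not settle the case of a fixed language over a fixed finite domain. There we obtain only the upper bound $O(nd\log n)$.

Sections 2 and 3 give the model and the basic lemmas, and Section 4 gives the algorithms. Sections 5 and 6 prove the two lower bounds. Section 7 treats fixed languages, and Section 8 discusses earlier work.

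## 2 The Model and Class

Let $V$ be a set of $n$ variables, each with its own finite domain, and let $X$ be the set of complete assignments. A *predicate* is a function $f:X\to\{0,1\}$ together with a nonempty *scope* $\mathrm{sc}(f)\subseteq V$. The values on the scope determine $f$. The scope is part of the description, and $f$ need not depend on all of it. An assignment $a$ *violates* $f$ if $f(a)=0$.

Let $\mathcal F$ be a set of $N$ predicates. Its *arity* $r$ is the largest size of a scope. We call $\mathcal F$ *simple* if distinct predicates have distinct scopes. All sets are simple until Section 7.

The teacher holds a target $T\subseteq\mathcal F$. A *partial query* is a pair $(a,Y)$ with $a\in X$ and $Y\subseteq V$. It is *rejected* if $a$ violates some $f\in T$ with $\mathrm{sc}(f)\subseteq Y$, and *accepted* otherwise. The learner knows $\mathcal F$ and must output a subset of $\mathcal F$ with the same solutions as $T$.

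**Notation.** $\mathrm{OPT}(\mathcal F)$ is the least number of queries with which a deterministic learner succeeds on every target. We count queries only, not running time. We write $[k]=\{1,\dots,k\}$, and $[\mathcal P]$ for the truth value of a statement $\mathcal P$. The symbol $\log$ denotes the binary logarithm.

## 3 Definitions and Preliminary Results

This section introduces closed sets and witnesses. It then recalls how a violated predicate is located.

### 3.1 Closed Sets

For $S\subseteq\mathcal F$, let $\mathrm{cl}(S)$ be the set of predicates that hold on every solution of $S$. We call $S$ *closed* if $S=\mathrm{cl}(S)$. Two sets have the same solutions exactly when they have the same closure. The closed sets are the representatives of Bshouty et al. (2017), and they are the nodes of the Hasse diagram.

### 3.2 Witnesses

A *witness* for $f$ in $S$ is an assignment that violates $f$ and satisfies $S\setminus\{f\}$. The set $S$ is *non-redundant* if each of its members has a witness. Let $d$ be the largest size of a non-redundant subset of $\mathcal F$. We assume $d\ge1$.

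As Bessiere et al. (2020) observed, $d$ is the VC dimension of the conjunctions over $\mathcal F$. Indeed, the subsets of a non-redundant set shatter its witnesses. Conversely, for each point of a shattered set, some predicate is violated by that point and by none of the others. Hence $\mathrm{OPT}(\mathcal F)\ge d$.

**Lemma 1.** *Every $S\subseteq\mathcal F$ has a subset of size at most $d$ with the same solutions. In particular, there are at most $(N+1)^d$ closed sets.*

**Proof.** A minimal subset with the same solutions is non-redundant. ∎

**Lemma 2.** *For every $S\subseteq\mathcal F$, there is a set of at most $d$ solutions of $S$ such that every predicate outside $\mathrm{cl}(S)$ is violated by one of them.*

**Proof.** The set of all solutions of $S$ has the covering property. Take a minimal subset that has it. By minimality, each of its members violates a predicate that the other members satisfy. These predicates form a non-redundant set. ∎

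### 3.3 Probes

A *probe* of $a\in X$ either reports that $a$ is a solution of $T$, or returns some $f\in\mathrm{cl}(T)$ with $f(a)=0$. The next lemma is a version of the scope search of Bessiere et al. (2013).

**Lemma 3.** *A probe costs one query if $a$ is a solution, and at most $\lambda:=1+r(\lceil\log n\rceil+1)$ queries otherwise.*

**Proof.** Ask $(a,V)$, and suppose that it is rejected. We maintain disjoint sets $K$ and $W$, initially $\emptyset$ and $V$, with two properties:

- the query $(a,K\cup W)$ is rejected;
- every violated predicate of $T$ whose scope lies in $K\cup W$ has all of $K$ in its scope.

While $(a,K)$ is accepted, order $W$ and use binary search to find the shortest prefix $W'$ for which $(a,K\cup W')$ is rejected. Add the last variable $v$ of $W'$ to $K$, and replace $W$ by $W'\setminus\{v\}$. Both properties are preserved, so there are at most $r$ iterations.

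At the end, $K$ is the scope of a violated predicate of $T$. Since $\mathcal F$ is simple, this identifies the predicate. ∎

## 4 The Algorithm

This section gives two upper bounds that do not involve the chain length. Both use a candidate $H$ that consists of predicates that are very likely to hold. A probe of a solution of $H$ cannot return a member of $H$, so any returned predicate is informative.

```
Center(F)
1. 𝒱 ← the family of all closed sets.
2. While |𝒱| ≥ 2:
3.     H ← the predicates missing from fewer than |𝒱|/(2d) members of 𝒱.
4.     Choose a solution a of H that violates the most members of 𝒱.
5.     Probe a.
6.     If a is a solution: delete from 𝒱 the members that a violates.
7.     If f is returned:   delete from 𝒱 the members that do not contain f.
8. Output the remaining member of 𝒱.
```

*Figure 1: The algorithm Center.*

**Theorem 4.** *Center learns every target with $O(\lambda d^2\log(N+1))$ queries.*

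**Proof.** The set $\mathrm{cl}(T)$ is never deleted, so the output is correct.

Consider one iteration. By Lemma 1, $H$ has a subset $H_0$ of size at most $d$ with the same solutions. Fewer than $|\mathcal V|/2$ members of $\mathcal V$ miss an element of $H_0$, and all the others contain $\mathrm{cl}(H)$. Hence at least $\lfloor|\mathcal V|/2\rfloor\ge|\mathcal V|/3$ members contain $\mathrm{cl}(H)$ properly. Each of them is violated by one of the at most $d$ solutions of $H$ given by Lemma 2. Thus the assignment in line 4 exists, and it violates at least $|\mathcal V|/(3d)$ members.

If $a$ is a solution of $T$, these members are deleted. Otherwise the returned predicate is not in $H$, and at least $|\mathcal V|/(2d)$ members are deleted. In both cases $|\mathcal V|$ is multiplied by at most $1-1/(3d)$. Initially $|\mathcal V|\le(N+1)^d$, and the bound follows. ∎

When the domain is small, it is better to count assignments instead of closed sets.

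**Theorem 5.** *Every target can be learned with at most $(\log|X|+1)\big((d+1)\lambda+d\ln N+1\big)$ queries.*

**Proof.** Let $L$ be the set of predicates returned so far. Let $U$ be the set of predicates that hold on all solutions found so far. Then $L\subseteq\mathrm{cl}(T)\subseteq U$. Let $\Omega$ be the set of assignments that satisfy $L$ and violate some member of $U$. This set only shrinks. When it is empty, we output $L$.

We work in phases. A phase that starts with $|\Omega|=\omega>0$ continues as long as $|\Omega|\ge\omega/2$. There are at most $\log|X|+1$ phases. At each step, put
$$H=\{f\in U:\ f\text{ is violated by fewer than }\omega/(2d)\text{ points of }\Omega\}.$$
By Lemma 1, fewer than $\omega/2$ points of $\Omega$ violate $H$. So some point of $\Omega$ satisfies $H$, and therefore $U\setminus\mathrm{cl}(H)\ne\emptyset$. By Lemma 2, some solution $a$ of $H$ violates at least a $1/d$ fraction of $U\setminus\mathrm{cl}(H)$. We probe $a$.

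If a predicate is returned, it lies in $U\setminus H$. Adding it to $L$ removes at least $\omega/(2d)$ points from $\Omega$. This happens at most $d+1$ times in the phase.

If $a$ is a solution, the predicates it violates leave $U$, and none of them is in $H$. It follows that $H$ only grows during the phase, so $U\setminus\mathrm{cl}(H)$ only shrinks. Each solution multiplies the size of this set by at most $1-1/d$. This happens at most $d\ln N+1$ times in the phase. ∎

For bounded arity, $\lambda$ and $\log(N+1)$ are $O(\log n)$. This gives the first result of the introduction.

## 5 A Quadratic Lower Bound for Ternary Predicates

In this section we show that Theorems 4 and 5 are tight up to logarithmic factors. We first build predicates on a single variable. We then assign scopes so that partial queries cannot separate the predicates from one another.

Fix integers $2\le h\le k$. A *word* is an element $x\in[k]^h$, and $x_{<j}$ denotes its first $j-1$ letters.

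### 5.1 The Predicates

**Lemma 6.** *There are maps $g_{j,\alpha}:[k]^{j-1}\to[k^3]$, for $j\in[h]$ and $\alpha\in[k]$, with the following property. For any two words $x,y$, at most $2h$ pairs $(j,\alpha)$ satisfy both $x_{<j}\ne y_{<j}$ and $g_{j,\alpha}(x_{<j})=g_{j,\alpha}(y_{<j})$.*

**Proof.** Choose the maps independently and uniformly. For fixed $x,y$ there are at most $k^2$ relevant pairs, and they collide independently with probability $k^{-3}$. So the probability of at least $2h+1$ collisions is at most $(k^2\cdot k^{-3})^{2h+1}$. A union bound over the $k^{2h}$ pairs of words gives a total of at most $1/k$. ∎

A *color* is a triple $z=(j,\alpha,\beta)\in[h]\times[k]\times[k^3]$, and $j$ is its *level*. There are at most $k^5$ colors. Define
$$P_z(x)=\big[\,g_{j,\alpha}(x_{<j})=\beta\ \text{ and }\ x_j\ne\alpha\,\big].$$
Without the first condition, there would be a non-redundant set of size about $hk$. The first condition prevents this.

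**Lemma 7.** *The largest non-redundant set of functions $P_z$ has size between $k$ and $k+2h+2$.*

**Proof.** The $k$ functions $[x_1\ne\alpha]$ occur at level 1, and they are non-redundant.

Let $S$ be non-redundant with $|S|\ge2$, and fix a witness for each member. Let $j$ be the first position at which these witnesses are not all equal. Let $x$ and $y$ be two of them with $x_j\ne y_j$. Every member of $S$ takes both values on the witnesses, so no member has level less than $j$.

For a member of level $j$, the first condition is constant on the witnesses, and hence true on them. So $\alpha$ determines $\beta$, and there are at most $k$ such members.

All but two members of $S$ hold on both $x$ and $y$. Suppose that such a member has color $(i,\alpha,\beta)$ with $i>j$. Then $(i,\alpha)$ is one of the at most $2h$ pairs of Lemma 6, and it determines $\beta$. ∎

### 5.2 The Scopes

Put $m=3k^9$ and $\Delta=3mk^7$, so that $m^2=k^2\Delta$. The elements of $[m]^2$ are *cells*. A *rectangle* is a set $A\times B\subseteq[m]^2$, possibly empty. A *region* is a rectangle minus a union of fewer than $k^2$ rectangles.

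**Lemma 8.** *There is a coloring $\chi$ of the cells such that every region with at least $\Delta$ cells contains every color.*

**Proof.** Color the cells independently and uniformly. There are at most $2^{2mk^2}$ regions. A region with at least $\Delta$ cells misses a given color with probability at most $e^{-\Delta/k^5}=e^{-3mk^2}$. Finally, $k^5\,2^{2mk^2}e^{-3mk^2}<1$. ∎

The variables are $x$, whose domain is $[k]^h$, and $u_1,\dots,u_m,v_1,\dots,v_m$, where $u_i$ and $v_i$ have domain $\{i\}$. For each cell $(i,i')$, the set $\mathcal F_{k,h}$ contains the predicate $P_{\chi(i,i')}(x)$ with scope $\{x,u_i,v_{i'}\}$. Thus all the predicates are applications of one ternary relation.

The whole grid is a region, so every color occurs. Two predicates of the same color cannot lie in a common non-redundant set. By Lemma 7, $k\le d\le3k+2$.

### 5.3 Lower Bound

**Theorem 9.** *The set $\mathcal F_{k,h}$ is simple, has arity three, and satisfies*
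$$n=6k^9+1,\qquad|X|=k^h,\qquad k\le d\le3k+2,\qquad\mathrm{OPT}(\mathcal F_{k,h})\ge h(k-1).$$
*In particular, $\mathrm{OPT}(\mathcal F_{k,k})=\Omega(d^2)$.*

**Proof.** Only the bound on $\mathrm{OPT}$ remains to be shown. We describe an adversary.

The adversary keeps a set $L$ of *revealed* cells and a set of *frozen* cells. It also keeps a prefix $w\in[k]^{j-1}$ and a set $A\subseteq[k]$ with $|A|\le k-2$. Initially $j=1$ and all these sets are empty. The invariant is that the solutions of $L$ are exactly the words with
$$x_{<j}=w\qquad\text{and}\qquad x_j\notin A.$$
For $\alpha\notin A$, write $z_\alpha=(j,\alpha,g_{j,\alpha}(w))$. A solution of $L$ violates $P_{z_\alpha}$ exactly when its $j$th letter is $\alpha$.

A query that omits $x$ is accepted. Any other query consists of a word $a$ and the rectangle $R$ of cells whose scopes it includes. The adversary answers as follows.

1. If $a$ violates a revealed cell in $R$, reject.
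2. Otherwise, choose a color $z$ that $a$ violates. If $a$ is not a solution of $L$, take the color of a revealed cell that $a$ violates. If $a$ is a solution of $L$, take $z=z_{a_j}$.
3. If $R$ contains an unfrozen cell of color $z$, reveal that cell and reject. If it does not, freeze all of $R$ and accept.

Suppose that a cell is revealed. If $a$ was not a solution of $L$, the solutions do not change. If it was, we add $a_j$ to $A$ and call this an *advance*. When $|A|$ reaches $k-1$, we append the remaining letter to $w$, increase $j$, and empty $A$. This preserves the invariant. As long as there have been fewer than $h(k-1)$ advances, we have $j\le h$.

All answers are consistent with $L$, and also with $L$ together with any unfrozen cell. Indeed, each rejection is justified by a revealed cell. At each acceptance in step 3, no revealed cell of $R$ was violated, and every cell added later lies outside $R$.

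Now suppose that the learner stops after fewer than $h(k-1)$ queries. The cells newly frozen by one query form a region that misses a color. By Lemma 8, there are fewer than $\Delta$ of them. So the unfrozen cells form a region of size at least $m^2-(k^2-1)\Delta=\Delta$.

Choose $\alpha\notin A$. By Lemma 8, some unfrozen cell $f$ has color $z_\alpha$. The targets $L$ and $L\cup\{f\}$ are both consistent with all the answers, and they have different solutions. The learner fails on one of them. ∎

For these sets Theorem 5 gives $O(hk\log^2k)$ queries. The two bounds therefore agree within a factor $O(\log^2k)$ for every $h$.

### 5.4 Randomized Learners

The adversary above builds its target in response to the queries. If the target is fixed in advance, random choices remove the difficulty.

**Theorem 10.** *There is a randomized learner for $\mathcal F_{k,h}$ that is always correct and asks $O(d\log^3d)$ queries in expectation on every target.*

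**Proof.** Order the rows and the columns independently and uniformly at random, and order the cells lexicographically. Suppose that a word is rejected. A binary search over prefixes of the rows finds the first row with a violated cell of $T$. A second binary search, within that row, finds the first violated cell of $T$. We use this procedure for probes.

Define $L$ and $U$ as in Theorem 5. While $U\setminus\mathrm{cl}(L)\neq\emptyset$, use Lemma 2 to choose a solution of $L$ that violates at least a $1/d$ fraction of this set, and probe it. At the end $L\subseteq T\subseteq\mathrm{cl}(L)$, so $L$ is a correct output. At most $d\ln N+1$ probes find a solution.

Call a cell of $T$ a *record* if some word violates it and satisfies all earlier cells of $T$. Each of the other probes returns a new record. It remains to count the records.

Fix $p,p'\in[m]$. Condition on the set $A$ of the first $p$ rows and the set $B$ of the first $p'$ columns. The cell in position $(p,p')$ is uniform in $A\times B$, and all other cells of $A\times B$ precede it. It can be a record only if it belongs to $T\cap(A\times B)$ and has a witness in that set. The cells with this property form a non-redundant set, so the probability is at most $d/(pp')$.

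Summing over $p$ and $p'$ gives $O(d\log^2m)$ records in expectation. Each costs $O(\log m)$ queries, and $\log m=O(\log d)$. ∎

## 6 A Lower Bound for Boolean Variables

In this section we remove the large domain. The underlying task is to find a permutation $x$ of $[B]$ subject to unknown bounds $x_c>j$. The bounds have non-redundancy at most $B$, but an adversary can spread them over about $B^2/2$ rejections.

If $x$ were stored directly, the learner could hide all coordinates but one and use binary search. We therefore store $x$ in a locally decodable code. Hiding a coordinate then requires hiding so many variables that the query contains almost no scopes.

### 6.1 The Predicates

Fix an integer $e\ge1$, and let $\mu$ be a large power of two. Put
$$B=\mu^{e\mu},\qquad q=\mu^{e+1},\qquad M=q^\mu=B^{1+1/e},\qquad\sigma=\log q\cdot\log B.$$
Both $q$ and $\sigma$ are polylogarithmic in $M$. The next lemma is the standard local decoding of Reed–Muller codes (see Yekhanin, 2012).

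**Lemma 11.** *There is a map $E:[B]^B\to(\{0,1\}^\sigma)^M$ with the following property. For each $c\in[B]$, there is a family $\mathcal L_c$ of at least $M/q$ pairwise disjoint subsets of $[M]$, each of size $q-1$. For each $\ell\in\mathcal L_c$, there is a $[B]$-valued function $D_{c,\ell}$ of the symbols in $\ell$ such that $D_{c,\ell}(E(x))=x_c$ for all $x$.*

The proof is in Appendix A. We call the members of $\mathcal L_c$ *lines*.

The boolean variables form $M$ *blocks* of $\sigma$ bits each, together with a *selector* $y$ of $4\log M$ bits. We read $y$ as an element of $[G]$, where $G=M^4$. Thus $n=M\sigma+4\log M$. There are two kinds of predicates.

**Background predicates.** For all $\ell\in\mathcal L_c$ and $\ell'\in\mathcal L_{c'}$, we require $D_{c,\ell}=D_{c',\ell'}$ if $c=c'$, and $D_{c,\ell}\ne D_{c',\ell'}$ if $c\ne c'$. The scope consists of the blocks in $\ell\cup\ell'$. Requirements with the same scope are joined into one predicate. There are at most $(BM)^2\le M^4$ background predicates.

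**Game predicates.** Put $\rho=23\log M$ and $R=18\rho q\log M$. For each *game* $g\in[G]$, we sample $M^8$ predicates independently. Each is sampled as follows:

- choose a uniform *color* $(c,j)\in[B]^2$, and call $c$ its *index*;
- choose $\rho$ independent uniform lines $\ell_1,\dots,\ell_\rho\in\mathcal L_c$;
- independently, choose $R$ independent uniform blocks, called the *padding*.

The predicate is
$$\big[D_{c,\ell_1}=\dots=D_{c,\ell_\rho}\big]\ \wedge\ \big[\,y\ne g\ \text{ or }\ D_{c,\ell_1}>j\,\big].\tag{1}$$
Its scope consists of the selector, the blocks of its lines, and its padding.

Call $Z\subseteq[M]$ *dense* if it omits at most $M/(2\rho q)$ blocks. Put $\Delta=4M^5$.

**Lemma 12.** *For large $\mu$, the game predicates can be chosen so that the following hold.*

1. *All scopes are distinct.*
2. *If $\mathcal S\subseteq\mathcal L_c$ and $|\mathcal S|\le\frac23|\mathcal L_c|$, then fewer than $M$ predicates of index $c$ have all their lines in $\mathcal S$.*
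3. *If $Z$ is not dense, then in each game fewer than $M$ predicates have their padding inside $Z$.*
4. *Let $Z$ be dense, and let $Z_1,\dots,Z_t\subseteq[M]$ with $t<B^2$. Suppose that at least $\Delta$ predicates of one game have their padding inside $Z$ and inside no $Z_i$. Then, for every color, one of them has that color and has all its lines inside $Z$.*

The proof is in Appendix A. Fix such a choice, and let $\mathcal F$ be the set of all background and game predicates.

**Lemma 13.** *For large $\mu$, we have $d\le2BG$.*

**Proof.** Let $S$ be non-redundant, and fix a witness for each member. At most $M^4$ members are background predicates.

Suppose that the witness of a game predicate violates the first clause of (1). Then $D_{c,\ell}\ne D_{c,\ell'}$ for two of its lines. No other game predicate in $S$ of index $c$ uses both lines, since it would be violated too. Hence there are at most $BM^2\le M^3$ such members.

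Let $S'$ consist of the remaining members. Their witnesses satisfy the first clause of every predicate in $S'$. Fix $c$, and join two lines of $\mathcal L_c$ if they occur together in a member of $S'$ of index $c$. On each of these witnesses, $D_{c,\ell}$ is constant as $\ell$ ranges over a connected component. Each member of $S'$ of index $c$ has all its lines in one component.

Suppose first that every component has fewer than $|\mathcal L_c|/3$ lines. Then the components can be split into two groups, each with at most $\frac23|\mathcal L_c|$ lines. By Lemma 12(2), fewer than $2M$ members of $S'$ have index $c$.

Otherwise, take a component with at least $|\mathcal L_c|/3$ lines. By Lemma 12(2), fewer than $M$ members of index $c$ lie outside it. Inside it there is at most one member from each game. To see this, suppose that two members from game $g$ have colors $(c,j)$ and $(c,j')$ with $j\le j'$. The witness of the first has $y=g$ and a common decoded value of at most $j$. So it also violates the second, a contradiction.

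Altogether, $|S|\le M^4+M^3+B(G+2M)\le2BG$. ∎

### 6.2 Lower Bound

**Theorem 14.** *For every $\varepsilon>0$ and infinitely many $n$, there is a simple set $\mathcal F$ of $\mathrm{poly}(n)$ predicates over $n$ boolean variables, of arity $(\log n)^{O_\varepsilon(1)}$, such that*
$$\mathrm{OPT}(\mathcal F)\ge n^{1-\varepsilon}d.$$

**Proof.** Take the set $\mathcal F$ above with $e=\lceil1/\varepsilon\rceil$. Its arity is at most $\sigma(\rho q+R)+4\log M$. We show that
$$\mathrm{OPT}(\mathcal F)\ge G\cdot B(B-1)/2.\tag{2}$$
By Lemma 13, the right side is at least $d(B-1)/4$. Since $B=M^{1-1/(e+1)}$ and $n=M\cdot\mathrm{polylog}(M)$, this proves the theorem.

*The state.* The adversary reveals all background predicates at the start. In each game it keeps a set of revealed predicates and a set of frozen predicates. Let $\theta_c$ be the largest $j$ such that the color $(c,j)$ has been revealed in that game, or $0$ if there is none.

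Each game has a *level* $j$, initially $1$, and a list of *retired* indices $c_1,\dots,c_{j-1}$ with $\theta_{c_i}=i-1$. The other $B-j+1$ indices are *active*, and they have $\theta_c\in\{j-1,j\}$. When $j<B$ and only one active index has $\theta_c=j-1$, that index is retired as $c_j$ and the level increases.

Each query will raise at most one $\theta_c$, in one game, from $j-1$ to $j$. A game therefore needs $\sum_{j<B}(B-j)=B(B-1)/2$ raises to reach level $B$. Once a game $g$ reaches that level, no more of its predicates are revealed. Queries with selector $g$ are then answered according to the revealed predicates.

*The answers.* Consider a query $(a,Y)$. If $a$ violates a revealed predicate whose scope lies in $Y$, reject. Otherwise, if $Y$ omits a bit of the selector, accept.

In the remaining case, the query *belongs to* the game $g$ named by its selector. Assume that its level $j$ is less than $B$. Let $Z$ be the set of blocks that lie entirely in $Y$. To *freeze $Z$* means to freeze all predicates of game $g$ whose padding lies inside $Z$.

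If $Z$ is not dense, freeze $Z$ and accept.

If $Z$ is dense, it contains a line from each $\mathcal L_c$, because these lines are disjoint. No background predicate inside $Y$ is violated. So the lines inside $Z$ decode to well-defined, distinct values $x_1,\dots,x_B$, which form a permutation of $[B]$. Choose a color as follows.

- If $x_c\le\theta_c$ for some $c$, choose $(c,\theta_c)$.
- Otherwise, note that for each $i<j$ only $c_1,\dots,c_i$ have $\theta<i$. By induction, $x_{c_i}=i$ for all $i<j$. So the index $c$ with $x_c=j$ is active and has $\theta_c=j-1$. Choose $(c,j)$.

Every predicate of game $g$ that has the chosen color and whose scope lies in $Y$ is violated by $a$. If one of them is unfrozen, reveal it and reject. If none is, freeze $Z$ and accept.

*Consistency.* Every rejection is justified by a revealed predicate. Consider an accepted query, and a game predicate that is added later and whose scope lies in $Y$. It cannot come from the game of the query: it would have been frozen, or that game had already reached level $B$. So its second clause holds. Its first clause holds because no background predicate inside $Y$ was violated.

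Hence all answers are consistent with the revealed set $L$. They are also consistent with $L\cup\{f\}$, for any unfrozen predicate $f$ from a game whose level is less than $B$.

*The count.* Suppose that the learner asks fewer queries than the bound in (2). Then fewer than $B(B-1)/2$ queries belong to some game $g$, so its level $j$ is less than $B$. By parts 3 and 4 of Lemma 12, each of these queries froze fewer than $\Delta$ new predicates. Thus at least $M^8-B^2\Delta\ge\Delta$ predicates of the game are unfrozen.

Take an active index $c$ with $\theta_c=j-1$. By Lemma 12(4) with $Z=[M]$, some unfrozen predicate $f$ of the game has color $(c,j)$. Define a permutation $x$ by $x_{c_i}=i$ for $i<j$ and $x_c=j$, and give the values $j+1,\dots,B$ to the other active indices. The assignment with blocks $E(x)$ and selector $g$ satisfies $L$ and violates $f$.

So $L$ and $L\cup\{f\}$ are consistent targets with different solutions, and the learner fails on one of them. ∎

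For any simple set of polynomial size and polylogarithmic arity over boolean variables, Theorem 5 gives $\tilde O(nd)$ queries. So the exponent $1-\varepsilon$ cannot be replaced by any constant larger than $1$.

## 7 Application to Constraint Languages

Let $\Gamma$ be a fixed finite set of relations over a fixed finite domain $D$. Let $\mathcal F$ consist of all their applications to $n$ variables. Then $d$ is the non-redundancy $\mathrm{NRD}(\Gamma,n)$. This set need not be simple, but our upper bounds extend to it.

**Theorem 15.** *Networks over $\Gamma$ can be learned deterministically with $O(\mathrm{NRD}(\Gamma,n)\cdot n\log n)$ partial queries.*

**Proof.** Only the last step of Lemma 3 used simplicity. After finding $K$, query all $|D|^{|K|}=O(1)$ assignments to $K$. Return a predicate with scope $K$ that is violated by $a$ and holds on all the accepted assignments.

Such a predicate exists, because $T$ contains one. It lies in $\mathrm{cl}(T)$, because every solution of $T$ restricts to an accepted assignment. A probe therefore costs $O(\log n)$ queries. Now apply the proof of Theorem 5, with $\log|X|=O(n)$ and $\ln N=O(\log n)$. ∎

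## 8 Related Work

**Constraint acquisition.** Partial queries and the search for a violated scope are due to Bessiere et al. (2013, 2023). Bessiere et al. (2020) state the bounds $\Omega(\mathrm{NRD})$ and $O(\mathrm{CL}\cdot\log n)$ for constraint languages, and theirs is the closest earlier work. Non-redundancy has since been shown to govern unweighted sparsification (Brakensiek and Guruswami, 2025) and satisfiability in the streaming model (Sharma and Velusamy, 2026). Theorems 9 and 14 show that it does not govern deterministic acquisition over general sets of predicates. A gap between chain length and non-redundancy would not be enough for this conclusion, since a long chain may admit binary search.

**Membership queries.** The representatives and the Hasse diagram come from Bshouty et al. (2017), who study queries on complete assignments and also use witnesses. Center is in the tradition of the halving algorithms of Moshkov (1982) and Hegedüs (1995), which Bshouty and Makhoul (2018) applied to disjunctions of predicates. Voting with a high threshold to obtain a consistent candidate is a Helly-type argument, used for example by Hanneke, Livni and Moran (2021). An adversary that descends a tree by excluding one child at a time goes back to the examples showing that the Moshkov–Hegedüs bound is tight. Our contribution is to realize such an adversary with polynomially many predicates of small arity, in a way that withstands partial queries.

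**Random orders.** The count of records in Theorem 10 is a backwards analysis in the sense of Seidel (1993). It is closely related to the sampling arguments of Clarkson (1995) and of Gärtner and Welzl (2001).

## 9 Conclusion

For simple sets of bounded arity, the worst-case deterministic complexity of constraint acquisition is quadratic in the VC dimension, up to logarithmic factors. Randomization can reduce it to nearly linear on the hard instances. Over boolean variables with polylogarithmic arity, the largest possible ratio between the query complexity and the VC dimension is nearly $n$.

For a fixed language over a fixed finite domain, the deterministic complexity lies between $\mathrm{NRD}$ and $O(\min(\mathrm{CL},\,n\cdot\mathrm{NRD})\log n)$. We leave that gap open.

## Appendix A. Additional Proofs for Section 6

**Proof of Lemma 11.** Let $J$ be a subset of the field $\mathbb F_q$ of size $\mu^e$. Identify the positions $c\in[B]$ with $J^\mu$, the values in $[B]$ with strings of $\log B$ bits, and $[M]$ with $\mathbb F_q^\mu$.

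Given $x$, each of the $\log B$ bits of $x_c$ defines a function of $c$ from $J^\mu$ to $\{0,1\}$. Extend it to a polynomial of degree less than $\mu^e$ in each variable. Its total degree is at most $\mu(\mu^e-1)\le q-2$. The symbol of $E(x)$ at a point lists the values of these polynomials there, which takes $\sigma$ bits.

Let $\mathcal L_c$ consist of the lines through $c$, with $c$ removed. They are pairwise disjoint, and there are $(M-1)/(q-1)\ge M/q$ of them. For each of the $\log B$ components, $D_{c,\ell}$ interpolates a univariate polynomial of degree at most $q-2$ through the $q-1$ points of $\ell$. It evaluates this polynomial at $c$, and reads any nonzero value as the bit $1$. On $E(x)$ this recovers $x_c$. ∎

**Proof of Lemma 12.** We show that each part fails with probability $o(1)$. There are $M^{12}$ game predicates in total.

*Part 1.* Background scopes are distinct by construction, and they do not contain the selector. Two game predicates have the same scope only if the padding of the second lies in the scope of the first. This has probability at most $((\rho q+R)/M)^R\le M^{-R/2}$. There are at most $M^{24}$ pairs, and $R\to\infty$.

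*Part 2.* Fix $c$ and $\mathcal S$. A predicate has index $c$ and all its lines in $\mathcal S$ with probability at most $(2/3)^\rho\le M^{-13}$. So at least $M$ predicates do so with probability at most $(M^{12}\cdot M^{-13})^M=M^{-M}$. There are at most $B\,2^M$ choices of $c$ and $\mathcal S$.

*Part 3.* If $Z$ is not dense, a padding lies inside it with probability at most $\exp(-R/(2\rho q))\le M^{-9}$. So at least $M$ paddings of a given game do so with probability at most $(M^8\cdot M^{-9})^M=M^{-M}$. There are at most $G\,2^M$ choices of the game and $Z$.

*Part 4.* Condition on all the paddings. The colors and lines of different predicates remain independent. Fix a game, sets $Z,Z_1,\dots,Z_t$ that satisfy the hypothesis, and a color $(c,j)$.

The lines of $\mathcal L_c$ are disjoint, there are at least $M/q$ of them, and $Z$ is dense. So at most a $1/(2\rho)$ fraction of them are not contained in $Z$. Each of the predicates in question therefore has color $(c,j)$ and all its lines inside $Z$ with probability at least $1/(2B^2)$. The probability that none does is at most
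$$\exp\big(-\Delta/(2B^2)\big)\le\exp(-2M^3).$$
The number of choices of the game, the color, $t$ and the sets is at most $G\cdot B^2\cdot B^2\cdot2^{MB^2}\le M^8\,2^{M^3}$. The union bound completes the proof. ∎
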